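# Best Arm Identification in Linear Bandits with Optimal Dimension Dependency at Every Noise Level

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider best arm identification among $N$ arms whose mean rewards are linear in an unknown $d$-dimensional vector. The standard instance-dependent guarantees are at least of order $d$ on every instance, however weak the noise. We remove this term. We give one algorithm whose sample complexity is within logarithmic factors of that of the best procedure that is told the best arm and all gaps up to a constant factor, and only has to confirm the best arm. The guarantee has no additive term. It holds for every arm set, every Gaussian noise level, and every symmetric convex parameter set known up to a constant dilation.

The optimum can be far below $d$. After a constant-size random perturbation of any set of $\Omega(d)$ arms, a polynomial-time algorithm needs only $\widetilde O(\sqrt d)$ pulls at low noise and constant gap, and this is tight. Finally, we characterize the optimal non-adaptive designs by a minimax formula and determine the largest possible gain from adaptivity, which is quadratic.

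## 1. Introduction

In a pure exploration problem, a learner tries alternatives one at a time and must name the best after as few trials as possible. With $N$ unrelated arms, essentially every arm has to be tried. In a linear bandit (Soare et al., 2014), the arms have known attribute vectors in $\mathbb R^d$, and the number of arms is largely replaced by the dimension.

Most algorithms compute a fractional experimental design and round it to a list of pulls. Rounding adds a dimension-dependent term to the sample complexity. Tao, Blanco and Zhou (2018) observed that one can instead sample from the design and correct the estimator, which removed an additive $d^2$. This paper determines how far such randomization can go.

The question matters when pulls are accurate but expensive. A pull may be a long field experiment, a simulation, or a call to a large scoring model, and there may be more attributes than affordable pulls. A guarantee that begins at $d$ pulls then says nothing.

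**Problem formulation.** The set $\mathcal X$ of $N\ge2$ arms spans $\mathbb R^d$, and $\|x\|_2\le1$ for every arm. The unknown $\theta$ lies in a known compact, convex, symmetric set $\Theta$ inside the Euclidean ball of radius $L$. A pull of $x$ returns $x^{\mathrm T}\theta$ plus independent $N(0,\kappa^2)$ noise, where $\kappa>0$ is known. The best arm $x^*$ is unique and must be found with probability $1-\delta$. The gaps are $\Delta_x=(x^*-x)^{\mathrm T}\theta$, and the positive ones are sorted as $\Delta_2\le\Delta_3\le\cdots$. We set
$$\ell=\ln(eN)+\ln(1+2L/\Delta_2).$$
The notation $\widetilde O$ hides powers of $\ell$ and $\ln\delta^{-1}$, and nothing that depends on $\kappa$.

Our benchmark is local to the instance. Let
$$\mathcal N(\theta)=\{\phi\in\Theta:\ |(x^*-x)^{\mathrm T}\phi-\Delta_x|\le\Delta_x/2\ \text{ for all }x\}.$$
A *verifier* for $\theta$ is a randomized adaptive procedure that accepts with probability at least $0.9$ on every $\phi\in\mathcal N(\theta)$, and with probability at most $0.1$ on every $\phi\in\Theta$ for which $x^*$ is suboptimal. Let $Q^*(\theta)\ge1$ be the least number of pulls of a verifier. An algorithm with error probability $0.1$ that finds $x^*$ within $n$ pulls, with probability $0.9$, throughout $\mathcal N(\theta)$ gives an $n$-pull verifier. So $Q^*(\theta)$ is a lower bound even for algorithms designed for $\theta$.

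**Previous results.** Tao et al. (2018) proved the bound
$$\widetilde O\Big((L^2+\kappa^2)\sum_{i=2}^d\Delta_i^{-2}\Big).\tag{1}$$
They asked for an instance-wise optimal algorithm. Specifically, they asked whether the lower bound $\kappa^2\rho^*$ (valid for unrestricted $\theta$) is achievable or a stronger one exists, where
$$\rho^*=\min_\lambda\max_{x\ne x^*}\frac{\|x^*-x\|^2_{M(\lambda)^{-1}}}{\Delta_x^2},\qquad M(\lambda)=\mathrm E_{z\sim\lambda}[zz^{\mathrm T}].$$
Fiez et al. (2019), using the rounding of Allen-Zhu et al. (2021), and Camilleri et al. (2021), using randomized sampling, obtained respectively
$$\widetilde O(\kappa^2\rho^*+d)\qquad\text{and}\qquad\widetilde O\big((L^2+\kappa^2)\rho^*\big).\tag{2}$$
Katz-Samuels et al. (2020) sharpened the first bound but kept the additive $d$. Jedra and Proutiere (2020) and Degenne et al. (2020) attain the optimal constant as $\delta\to0$ with the instance fixed.

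All bounds in (1) and (2) are $\Omega(d)$ on every instance, because $\rho^*\ge(d-1)/(4L^2)$. Regularized variants replace $d$ by an effective dimension, which helps when the arms are close to a low-dimensional subspace. When $\kappa^2\rho^*\ll d$, the known upper and lower bounds can be a factor of order $d$ apart.

**Our contribution and techniques.** Our main result (Theorem 15) is an algorithm that is correct on all of $\Theta$ and, for every $\theta\in\alpha\Theta$ with $\alpha$ an absolute constant, uses
$$O\big(Q^*(\theta)\,\ell^4(\ell+\ln\delta^{-1})\big)\tag{3}$$
pulls. Up to logarithms and the constant $\alpha$, this matches every achievable guarantee that is stable under constant-factor changes of the gaps. The algorithm is not computationally efficient.

The proof converts an arbitrary verifier into an estimator of all arms. We hide the real bandit among $O(\ln N)$ simulated bandits drawn from the posterior, and run the verifier on a signed average of them. The verifier would notice if all copies deviated on the same arm. Since likelihood ratios factor over the copies, it must gather information about individual copies, and it does so for all arms at once.

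We then study the value of $Q^*$. If an arbitrary set of $\Omega(d)$ arms is perturbed by Gaussian vectors of length about $\sigma$, the worst-case sample complexity at gap $\Delta$ is, up to logarithms,
$$F(\Delta)=\frac{\kappa^2d}{\Delta^2}+\min\left\{d,\ \frac{L\sqrt d}{\sigma\Delta}+\frac{\kappa^2d}{\sigma^2\Delta^2}\right\},\tag{4}$$
and a polynomial-time algorithm attains it (Theorem 17). For constant $\sigma$ and $\Delta/L$, and $\kappa\le L/\sqrt d$, the answer is $\sqrt d$. In this regime $\kappa^2\rho^*=O(1)$, while (1) and (2) are of order $d$. So a stronger lower bound does exist, and linear dimension dependency is not optimal either.

For general arm sets, a Bayesian design value characterizes the best non-adaptive verifier (Theorems 18 and 19). Adaptive verifiers beat this value by a factor of at most $\widetilde O(\min\{Q^*,1+L/\kappa\})$, and this factor is attained (Theorem 20).

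### 1.1. Related Work

**Relation to optimal experiment designs.** Theorem 18 is an equivalence theorem in the spirit of Kiefer and Wolfowitz (1960), for random designs of any size. Minimax linear estimation and its link to testing are classical for a fixed experiment (Donoho, 1994). Gaussian priors are a standard source of lower bounds for randomized algorithms (Traub et al., 1988). Our efficient estimator is a doubly robust version (Dudík et al., 2011) of the estimator of Tao et al. with bounded weights. Its design is the Pietsch measure of a 1-summing norm; Hinrichs (2010) used Pietsch measures for importance sampling.

**Relation to verification.** Exploring and then verifying is due to Karnin (2016). Chen et al. (2017) showed in the combinatorial setting that a single algorithm can be forced to lose a factor $\ln N$ against the instance-wise lower bound. The factorization in Claim 9 is a form of the cut-and-paste property from communication complexity (Bar-Yossef et al., 2004; Braverman et al., 2016).

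**Adaptivity and smoothing.** Polynomial gains from adaptivity are known for mean computation in mixed-norm spaces (Heinrich, 2024) and for $\epsilon$-best arm identification at constant noise (Maiti et al., 2026). Like these, Theorem 20 estimates norms before allocating pulls. Our perturbation model follows Spielman and Teng (2004).

## 2. Preliminaries

We write $\|v\|_A=\sqrt{v^{\mathrm T}Av}$, and $c,C$ denote positive absolute constants that may change between uses. For a fixed instance $\theta$, let
$$\mathcal Y=\{(x-x^*)/\Delta_x:x\neq x^*\},\qquad\|v\|_{\mathcal Y}=\max_{y\in\mathcal Y}|y^{\mathrm T}v|.$$
Then $y^{\mathrm T}\theta=-1$ and $L\|y\|_2\le e^\ell$ for all $y\in\mathcal Y$. A procedure is *static* if it chooses all its pulls, possibly at random, before seeing any reward.

**Definition 1.** A *test* is a procedure with the following behavior when the parameter is $v\in\Theta/2$. It accepts with probability at least $0.9$ if $\|v\|_{\mathcal Y}\le1/2$, and with probability at most $0.1$ if $y^{\mathrm T}v>1$ for some $y\in\mathcal Y$.

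**Proposition 2.** *If $\theta\in\Theta/2$, an $n$-pull verifier gives an $n$-pull test, which is static if the verifier is.*

*Proof.* Add $x^{\mathrm T}\theta$ to each reward of arm $x$. The verifier then faces $\theta+v\in\Theta$. □

We also use the following standard facts.

**Proposition 3.** *If an estimator has mean squared error at most $\epsilon^2$, the median of $O(\ln(2/\delta))$ independent copies has error at most $2\epsilon$ with probability $1-\delta$.*

**Proposition 4** (Hazan and Karnin, 2016)**.** *Given a finite set $S$ of rank $k$, one can find in polynomial time a list of $O(k)$ vectors from $S$ such that every $x\in S$ is a linear combination of the list whose coefficient vector has Euclidean norm at most $1$.*

**Proposition 5** (Davidson and Szarek, 2001)**.** *For $p\ge q$, the singular values of a $p\times q$ standard Gaussian matrix lie within $\sqrt q+t$ of $\sqrt p$ with probability at least $1-2e^{-t^2/2}$. A standard Gaussian vector in $\mathbb R^p$ has norm at most $2\sqrt p$ with probability at least $1-e^{-p/2}$.*

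**Proposition 6.** *Let $z_1,\dots,z_p\in\mathbb R^d$ be independent Gaussian vectors with arbitrary means and common covariance $\Lambda$, where $p\ge Cd$. With probability at least $1-e^{-d}$, for all $v\in\mathbb R^d$ and $a\in\mathbb R$, at least half of them satisfy $|z_i^{\mathrm T}v-a|\ge\|v\|_\Lambda/4$.*

*Proof.* Each $z_i$ violates the inequality with probability at most $0.2$, and slabs have VC dimension $O(d)$. Apply the Vapnik–Chervonenkis inequality, whose proof by symmetrization needs only independence. □

## 3. Main Theorems on the Estimators

### 3.1. The New Estimator

Fix an $n$-pull test, and set $\alpha=2^{-12}$ and $m=\lceil2^{21}\ln(eN)\rceil$. We estimate an unknown $\phi\in\alpha\Theta$, assuming first that it is drawn from a known prior $\mu$ with finite support. The *diameter* of $\mu$ is the diameter of its support in $\|\cdot\|_{\mathcal Y}$.

> **Algorithm 1** PROBE$(\mu,s)$
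>
> **Input:** $s\ge2^{-6}$ and a prior $\mu$ on $\alpha\Theta$ of diameter at most $s$.
> 1. Choose $I$ uniformly from $\{1,\dots,2m\}$. Let $\phi_I$ be the true parameter, and draw the other $\phi_i$ independently from $\mu$.
> 2. Run the test. When it requests $x$, pull $x$ once to obtain $r_I$, and simulate a reward $r_i$ of $x$ under each other $\phi_i$. Reply with $\frac{16}{sm}\sum_{i=1}^m(r_i-r_{m+i})$ plus independent Gaussian noise of variance $\kappa^2(1-512/(s^2m))$.
>
> **Output:** The posterior $\mu'$ of the true parameter.

The added variance is nonnegative by the choice of $m$. The test sees exactly a bandit with noise variance $\kappa^2$ and parameter
$$v=\frac{16}{sm}\sum_{i=1}^m(\phi_i-\phi_{m+i})\in\frac{32\alpha}{s}\,\Theta\subseteq\Theta/2.\tag{5}$$
Only $n$ real pulls are made.

### 3.2. The Key Lemma

Call two sets $A,B$ *separated* if there is a $y\in\mathcal Y$ with $y^{\mathrm T}(a-b)\ge s/8$ for all $a\in A$ and $b\in B$. PROBE does not depend on $A$ or $B$, so the next lemma gives progress on all separated pairs at once.

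**Lemma 7.** *If $\phi\sim\mu$, then for every separated pair,*
$$\mathrm E\big[(\mu'(A)\mu'(B))^{1/4}\big]\le\Big(1-\frac1{150m^2}\Big)(\mu(A)\mu(B))^{1/4}.$$

*Proof.* We may assume $\mu(A)\mu(B)>0$. The *transcript* consists of the coins of the test, the added noise, and the rewards of all $2m$ copies. Let $P$ be its law when all $\phi_i$ are independent with law $\mu$. This is its actual law, whatever the value of $I$.

Put $E_i=A$ for $i\le m$ and $E_i=B$ for $i>m$. Let $P'$ be the law of the transcript when the $\phi_i$ are independent with laws $\mu(\cdot\mid E_i)$. Let $\mu_i$ be the posterior of $\phi_i$ given the transcript under $P$, and define
$$R_i=\mu_i(E_i)/\mu(E_i),\qquad\epsilon_i=\mathrm E_P(1-R_i)_+.$$
We use two claims, which are proved below.

**Claim 8.** $\mathrm{TV}(P,P')\ge0.7$.

**Claim 9.** $\mathrm{TV}(P,P')\le\sum_i\epsilon_i$.

Since $\mathrm E_PR_i=1$ and $|1-\sqrt R|\ge(1-R)_+/2$,
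$$1-\mathrm E_P\sqrt{R_i}=\tfrac12\mathrm E_P(1-\sqrt{R_i})^2\ge\epsilon_i^2/8.$$
Given $I=i$ we have $\mu'=\mu_i$. Apply Cauchy–Schwarz, then the last display for $E_i$ and Jensen's inequality for the other set:
$$\mathrm E_P(\mu_i(A)\mu_i(B))^{1/4}\le\Big(\mathrm E_P\sqrt{\mu_i(A)}\ \mathrm E_P\sqrt{\mu_i(B)}\Big)^{1/2}\le\Big(1-\frac{\epsilon_i^2}{16}\Big)(\mu(A)\mu(B))^{1/4}.$$
By the claims, the average of $\epsilon_i^2/16$ over $i$ is at least $(0.7/2m)^2/16\ge1/(150m^2)$. □

*Proof of Claim 8.* Under $P$, each $y^{\mathrm T}v$ with $v$ as in (5) is an average of $m$ independent symmetric variables bounded by $16$. By Hoeffding's inequality, $\|v\|_{\mathcal Y}>1/2$ has probability at most $2Ne^{-m/2048}\le0.1$. So the test accepts with probability at least $0.8$. Under $P'$, the separating $y$ satisfies $y^{\mathrm T}v\ge2$, so the test accepts with probability at most $0.1$. □

*Proof of Claim 9.* Fix the coins and the added noise. Each requested arm $x_t$ is then a function of earlier rewards. If the $\phi_i$ are independent with laws $\nu_i$, the rewards $(r_{i,t})$ have density
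$$\prod_{i=1}^{2m}\ \sum_\phi\nu_i(\phi)\prod_{t=1}^n\varphi_\kappa(r_{i,t}-x_t^{\mathrm T}\phi),$$
where $\varphi_\kappa$ is the noise density. Hence $dP'/dP=\prod_iR_i$. For nonnegative numbers,
$$\Big(1-\prod_iR_i\Big)_+\le1-\prod_i\min\{R_i,1\}\le\sum_i(1-R_i)_+.$$
Take expectations under $P$. □

### 3.3. Error Bounds for Every Arm

**Theorem 10.** *If there is an $n$-pull test, there is a procedure with $O(n\ell^3(\ell+\ln\delta^{-1}))$ pulls that, for every $\phi\in\alpha\Theta$, returns $\widehat\phi$ with $\|\widehat\phi-\phi\|_{\mathcal Y}\le1/32$ with probability at least $1-\delta$.*

*Proof.* *Halving the diameter.* Let $\phi\sim\mu$, where $\mu$ has diameter at most $s\ge2^{-6}$. For each $y$, let $a_y$ be the minimum of $y^{\mathrm T}\phi$ on the support. For $j=0,\dots,8$ form the separated pair
$$A=\{y^{\mathrm T}\phi\ge a_y+(j+1)s/8\},\qquad B=\{y^{\mathrm T}\phi\le a_y+js/8\}.$$
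There are at most $9N$ pairs. Any two support points at distance more than $s/4$ lie in opposite sets of some pair.

Call PROBE $k$ times, each time with the current posterior, and draw $\phi'$ from the final posterior $\mu_k$. Given the data, $\phi$ and $\phi'$ are independent with law $\mu_k$. By Lemma 7,
$$\Pr[\|\phi-\phi'\|_{\mathcal Y}>s/4]\le2\sum_{(A,B)}\mathrm E[\mu_k(A)\mu_k(B)]\le18Ne^{-k/(150m^2)}.$$
Now condition $\mu_k$ on the ball of radius $s/4$ around $\phi'$. The result has diameter at most $s/2$, and it is the law of $\phi$ given the data and the success of this step.

Start from $s=2e^\ell$. After $O(\ell)$ halvings the diameter is below $2^{-6}$, and we output any support point. With $k=O(\ell^2(\ell+\ln\delta^{-1}))$, the total failure probability is at most $\delta/3$. The number $T$ of pulls is as stated and does not depend on $\mu$.

*Removing the prior.* Let $\Omega\subset\alpha\Theta$ be finite. The vectors of failure probabilities of randomized $T$-pull procedures form a convex subset of $\mathbb R^\Omega$. By the minimax theorem, one procedure has accuracy $2^{-6}$ with failure probability at most $2\delta/3$ at every point of $\Omega$.

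The laws of its transcripts under $\phi$ and $\phi_0$ have relative entropy at most $T\|\phi-\phi_0\|_2^2/(2\kappa^2)$. Choose $\Omega$ to be a net so fine that moving to the nearest net point costs at most $\delta/3$ in total variation and $2^{-6}$ in $\|\cdot\|_{\mathcal Y}$. □

### 3.4. A Polynomial-time Estimator

Let $\omega=\omega(\mathcal X)$ be the least number for which there are a distribution $\lambda$ on $\mathcal X$ and weights $w(x,z)$ with
$$|w(x,z)|\le\omega\quad\text{and}\quad\mathrm E_{z\sim\lambda}[w(x,z)\,z]=x\qquad\text{for all }x\in\mathcal X.\tag{6}$$
This is a linear program in the variables $\omega\lambda(z)$ and $w(x,z)\lambda(z)$. Tao et al. use the weights $x^{\mathrm T}M(\lambda)^{-1}z$, which have root mean square at most $\sqrt d$ but can be as large as $d$.

**Lemma 11.** *Fix $\lambda$. If $|x^{\mathrm T}v|\le W\,\mathrm E_{z\sim\lambda}|z^{\mathrm T}v|$ for all $x\in\mathcal X$ and all $v$, then (6) holds for this $\lambda$ with $W$ in place of $\omega$.*

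*Proof.* The closed convex set $\{\mathrm E_\lambda[w(z)z]:|w|\le W\}$ has support function $W\,\mathrm E_\lambda|z^{\mathrm T}v|$, so it contains every arm. □

> **Algorithm 2** FLATEST$(n)$
>
> 1. Set $\theta_0=0$.
> 2. For $t=1,\dots,n$: pull $z_t\sim\lambda$ and observe $r_t$. Set $u_t=r_t-z_t^{\mathrm T}\theta_{t-1}$ and $\theta_t=\theta_{t-1}+u_tz_t$.
>
> **Output:** $\widehat f(x)=\frac1n\sum_{t=1}^n\big(x^{\mathrm T}\theta_{t-1}+w(x,z_t)u_t\big)$ for every arm $x$.

**Theorem 12.** *For centered noise of variance at most $\kappa^2$ and every arm $x$,*
$$\mathrm E(\widehat f(x)-x^{\mathrm T}\theta)^2\le\omega^2\Big(\frac{L^2}{n^2}+\frac{2\kappa^2}n\Big).$$

*Proof.* Write $u_t=z_t^{\mathrm T}(\theta-\theta_{t-1})+\xi_t$, where $\xi_t$ is the noise. By (6), each summand of $\widehat f(x)$ has conditional mean $x^{\mathrm T}\theta$. The mean squared error is therefore at most $\omega^2n^{-2}\sum_t\mathrm Eu_t^2$. Since $\|z_t\|_2\le1$,
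$$\|\theta-\theta_t\|_2^2\le\|\theta-\theta_{t-1}\|_2^2-u_t^2+2u_t\xi_t.$$
As $\mathrm E[u_t\xi_t]\le\kappa^2$, summing gives $\sum_t\mathrm Eu_t^2\le L^2+2n\kappa^2$. □

The term involving $L$ decays as $1/n^2$, and this is what permits fewer than $d$ pulls.

## 4. Algorithms

### 4.1. The Elimination Procedure

Both of our algorithms use the usual elimination scheme. A subroutine EST$(S,\epsilon,\delta)$ returns numbers $\widehat f(x)$ for $x\in S$. The call is *accurate* if $\widehat f(x)-\widehat f(x')$ is within $\epsilon/5$ of the true difference of means for all $x,x'\in S$. This must happen with probability $1-\delta$.

> **Algorithm 3** ELIM$(\text{EST},\delta)$
>
> Set $S_1=\mathcal X$. For $r=1,2,\dots$, while $|S_r|>1$:
> 1. Set $\epsilon_r=2^{1-r}L$ and $\widehat f_r=\text{EST}(S_r,\epsilon_r,\delta/(2r^2))$.
> 2. Set $S_{r+1}=\{x\in S_r:\widehat f_r(x)\ge\max_{S_r}\widehat f_r-\epsilon_r\}$.
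>
> **Output:** The remaining arm.

**Lemma 13.** *With probability $1-\delta$ all calls are accurate. In that case (i) $x^*$ survives; (ii) $\Delta_x\le2.4\epsilon_r$ for all $x\in S_r$; (iii) an arm removed in round $r$ has $\Delta_x\ge0.8\epsilon_r$; and (iv) there are $O(\ell)$ rounds.*

*Proof.* A union bound gives accuracy. A removed arm trails another arm by at least $\epsilon_r-\epsilon_r/5$, which gives (iii) and (i). A surviving arm has $\Delta_x\le1.2\epsilon_r=2.4\epsilon_{r+1}$, and initially $\Delta_x\le2\epsilon_1$. This gives (ii), and (ii) gives (iv). □

### 4.2. $\mathcal X$-dependent Algorithm

Let FLATELIM be ELIM where each call uses the cheaper of two estimators. The first takes medians of independent runs of FLATEST. The second pulls every arm in the list given by Proposition 4 for $S_r$ equally often, and extends the empirical means linearly.

**Theorem 14.** *For any $\kappa$-subgaussian noise with $\kappa\ge0$, with probability $1-\delta$, FLATELIM returns $x^*$ after*
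$$O\left(\sum_{r:\,2.4\epsilon_r\ge\Delta_2}\min\Big\{\frac{\omega L}{\epsilon_r}+\frac{\omega^2\kappa^2}{\epsilon_r^2},\ d_r\Big(1+\frac{\kappa^2}{\epsilon_r^2}\Big)\Big\}\ln\frac{Nr}\delta\right)$$
*pulls, where $d_r=\min\{d,|\{x:\Delta_x\le2.4\epsilon_r\}|\}$. Its running time is polynomial in the input size and the number of pulls.*

*Proof.* Theorem 12, Proposition 3 and a union bound give the first entry of the minimum. With $k$ pulls per list element, each error of the second estimator is $\kappa/\sqrt k$-subgaussian. The list has $O(d_r)$ elements by Lemma 13(ii), which gives the second entry. □

Since $1\le L^2/\epsilon_r^2$, the second entries alone sum to at most (1).

### 4.3. Instance-optimal Algorithm

Let OPTEST$(S,\epsilon,\delta)$ be a procedure with the fewest pulls, in the worst case, among those that are accurate with probability $1-\delta$ for every parameter in $\alpha\Theta$. Its definition does not involve $\theta$.

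> **Algorithm 4** OPTELIM$(\delta)$
>
> Alternate pulls between FLATELIM with confidence parameter $\delta/3$ and the following procedure, and return the first answer.
> 1. Run ELIM$(\text{OPTEST},\delta/3)$ to obtain an arm $\widehat x$. Let $\mathcal C$ be the set of $\phi\in\alpha\Theta$ for which all of its calls were accurate.
> 2. Take a procedure with the fewest pulls that accepts with probability at least $0.9$ on $\mathcal C$, and with probability at most $0.1$ on every $\phi\in\Theta$ for which $\widehat x$ is suboptimal.
> 3. If it exists, run it $O(\ln(3/\delta))$ times, and answer $\widehat x$ if a majority accept. Otherwise give no answer.

**Theorem 15.** *For every $\theta\in\Theta$, OPTELIM returns $x^*$ with probability at least $1-\delta$. If $\theta\in\alpha\Theta$, then with probability at least $1-\delta$ it does so within $O(Q^*(\theta)\,\ell^4(\ell+\ln\delta^{-1}))$ pulls.*

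*Proof.* FLATELIM returns $x^*$ with probability $1-\delta/3$, and Step 3 accepts a suboptimal arm with probability at most $\delta/3$. This proves correctness.

Now let $\theta\in\alpha\Theta$, and suppose all calls in Step 1 are accurate. Proposition 2 and Theorem 10, with $n=Q^*(\theta)$, give an estimator that is valid for *every* $\phi\in\alpha\Theta$. For $x,x'\in S_r$, Lemma 13(ii) shows that its error satisfies
$$|(x-x')^{\mathrm T}(\widehat\phi-\phi)|\le(\Delta_x+\Delta_{x'})\|\widehat\phi-\phi\|_{\mathcal Y}\le\frac{4.8\epsilon_r}{32}\le\frac{\epsilon_r}5.$$
This estimator is therefore a candidate in the definition of OPTEST. Each of the $O(\ell)$ rounds costs $O(Q^*(\theta)\ell^3(\ell+\ln\delta^{-1}))$ pulls.

We have $\widehat x=x^*$ and $\theta\in\mathcal C$. If $\phi\in\mathcal C$ and $x$ was removed in round $r$, Lemma 13(iii) gives
$$|(x^*-x)^{\mathrm T}(\phi-\theta)|\le2\epsilon_r/5\le\Delta_x/2.$$
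Hence $\mathcal C\subseteq\mathcal N(\theta)$, and every verifier for $\theta$ is a candidate in Step 2. Step 3 thus costs $O(Q^*(\theta)\ln(3/\delta))$ pulls and accepts with probability $1-\delta/3$. A union bound over the three failure events finishes the proof. □

**Remark 1.** Taking the arms to be the standard basis of $\mathbb R^N$, Theorem 15 covers every compact symmetric convex class of mean-reward vectors. Kernel, Lipschitz and Hölder balls on $N$ points are examples.

## 5. The Value of the Optimal Sample Complexity

In this section $\Theta$ is the ball of radius $L$, as in Tao et al. (2018).

### 5.1. A Lower Bound from Gaussian Masks

A *design* $D$ is a list of arms, and $X_D$ is the matrix with these rows. For $\Sigma\succeq0$ define
$$W_D(\Sigma)=X_D\Sigma X_D^{\mathrm T}+\kappa^2I,\qquad\mathcal I(v,\Sigma,D)=\|X_Dv\|^2_{W_D(\Sigma)^{-1}}.$$
A *mask* is a matrix $\Gamma\succeq0$ with $\operatorname{tr}\Gamma\le L^2/400$ and $y^{\mathrm T}\Gamma y\le1/(50\ln(eN))$ for all $y\in\mathcal Y$. A *peak* is a vector $v$ with $\|v\|_2\le L/4$ and $y^{\mathrm T}v\ge2$ for some $y\in\mathcal Y$. A random parameter with covariance $\Gamma$ barely changes the gaps, but it acts as noise that repeated pulls cannot average out.

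**Lemma 16.** *Let $D$ be the design used by a test when its parameter is drawn from $N(0,\Gamma)$, where $\Gamma$ is a mask. Then $\Pr[\mathcal I(v,\Gamma,D)>1/9]\ge1/2$ for every peak $v$.*

*Proof.* With probability at least $0.95$, a vector $g\sim N(0,\Gamma)$ has $\|g\|_2\le L/4$ and $\|g\|_{\mathcal Y}\le1/2$. So the test accepts with probability at least $0.85$ under parameter $g$, and at most $0.15$ under $g+v$.

Given the past, the next reward is Gaussian under both laws, with the same variance. The difference of the means depends only on the arms chosen so far. The squared standardized differences add up to $\mathcal I$, as the chain rule shows for each fixed design.

Abort the test just before a pull that would make $\mathcal I$ exceed $1/9$. The two laws of the resulting transcript have relative entropy at most $1/18$, and hence total variation at most $1/6$. Under $g$, the test is therefore aborted with probability at least $0.7-1/6>1/2$. □

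### 5.2. Smoothed Arm Sets

Given *base vectors* with $\|\bar x_i\|_2\le1/2$ and $0<\sigma\le1/4$, the smoothed arms are $x_i=\bar x_i+\sigma g_i$, with independent $g_i\sim N(0,I/d)$. The algorithm sees only the $x_i$, and $\theta$ may depend on them.

**Theorem 17.** *Let $Cd\le N\le e^{d/C}$, and let $F$ be as in (4).*

*(i) For all base vectors, with probability $1-2e^{-d/4}$ over the perturbation, FLATELIM has sample complexity $\widetilde O(F(\Delta_2))$ for every $\theta\in\Theta$.*

*(ii) For all $\sigma$, $\kappa$ and $\Delta\le L/160$, there are base vectors such that, with probability $1-C/N$, some $\theta$ has all its positive gaps in $[\Delta,3\Delta]$ and $Q^*(\theta)\ge cF(\Delta)/\ln^2N$.*

*Proof of (i).* By Proposition 5, all arms have norm at most $1$. By Proposition 6, the uniform $\lambda$ satisfies $\mathrm E_\lambda|z^{\mathrm T}v|\ge\sigma\|v\|_2/(8\sqrt d)$ for all $v$. Lemma 11 gives $\omega\le8\sqrt d/\sigma$, and Theorem 14 applies. □

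Part (ii) is proved in Appendix A.

**Remark 2.** Randomization is necessary here. Suppose the rewards are exact and $\|\theta\|_2<\sigma L/32$, and let a deterministic algorithm stop after at most $d/2$ pulls. Let $\Pi$ project onto the orthogonal complement of the pulled arms. Summing Proposition 6 over an orthonormal basis of that space gives an arm $x$ with $\|\Pi(x-x^*)\|_2\ge\sigma/8$. Moving $\theta$ by $L/2$ along $\Pi(x-x^*)$ changes no observation and makes $x$ better than $x^*$.

### 5.3. General Arm Sets

Let $\mathcal P=\{\Sigma\succeq0:\operatorname{tr}\Sigma\le L^2\}$. The posterior covariance of the prior $N(0,\Sigma)$ after the design $D$ is
$$\Sigma|D=\Sigma-\Sigma X_D^{\mathrm T}W_D(\Sigma)^{-1}X_D\Sigma.$$
Define
$$G_n=\sup_\nu\ \min_{|D|=n}\ \mathrm E_{(y,\Sigma)\sim\nu}\big[y^{\mathrm T}(\Sigma|D)y\big],\qquad n^*(\epsilon)=\min\{n\ge1:G_n<\epsilon^2\},$$
where $\nu$ ranges over finitely supported distributions on $\mathcal Y\times\mathcal P$. Multiplying $\epsilon$ by a constant has the same effect as multiplying all gaps by that constant.

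**Theorem 18.** *Consider random $n$-pull designs $D$ with reward vector $r$, and linear estimates $a_{y,D}^{\mathrm T}r$. The infimum over these of $\max_{y\in\mathcal Y,\,\phi\in\Theta}\mathrm E(a_{y,D}^{\mathrm T}r-y^{\mathrm T}\phi)^2$ equals $G_n$.*

*Proof.* Completing the square gives
$$y^{\mathrm T}(\Sigma|D)y=\min_a\ \|y-X_D^{\mathrm T}a\|_\Sigma^2+\kappa^2\|a\|_2^2.\tag{7}$$
The mean squared error at $\phi$ is the expectation over $D$ of this objective with $\Sigma=\phi\phi^{\mathrm T}$. It is affine in $\Sigma$, so we may maximize over $\mathcal P$ instead. It is also convex in the coefficients. For fixed $y$ and a fixed law of $D$, Sion's minimax theorem shows that the optimal error is $\max_\Sigma\mathrm E_D[y^{\mathrm T}(\Sigma|D)y]$. There are finitely many designs, so a second application of the minimax theorem gives $G_n$. □

Let $Q^{\rm st}(\theta)$ be the least number of pulls of a static verifier.

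**Theorem 19.** *For every arm set, every $\kappa>0$ and every $\theta\in\Theta/2$:*

*(i)* $\ c\,\ell^{-3}\,n^*(17)\le Q^{\rm st}(\theta)\le C\ell\,n^*(1/8)$;

*(ii)* $\ n^*(17)\le C\ell^4\,Q^*(\theta)\min\{Q^*(\theta),\ 1+L/\kappa\}$.

The proof is in Appendix B. The factor in (ii) cannot be improved beyond logarithms.

**Theorem 20.** *For all integers $J\ge b\ge C$ there is a set of $O(d)$ arms in dimension $d=Jb+1$, containing a unit vector $e_0$ orthogonal to all other arms, with the following property. If $\kappa\le L/b$ and $\theta=\Delta e_0$ with $2^{-14}L\le\Delta\le L/80$, then*
$$Q^*(\theta)\le CJ\ln N\qquad\text{and}\qquad Q^{\rm st}(\theta)\ge cJb/\ln^2N.$$

The proof is in Appendix C. The value $n^*(17)$ at $\Delta=2^{-14}L$ equals $n^*(1/8)$ at $136\Delta$, so it is $\widetilde\Omega(Jb)$ by Theorem 19(i). For $J=b$ and this $\Delta$, OPTELIM uses $\widetilde O(\sqrt d)$ pulls. Every static design needs $\widetilde\Omega(d)$, even if it is randomized and chosen with knowledge of $\theta$.

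## 6. Conclusion

We have shown that finding the best arm is, up to logarithmic factors and a constant dilation of the parameter set, no harder than confirming it when the gaps are roughly known. This holds at every noise level and involves no additive term. The resulting sample complexity can lie polynomially above $\kappa^2\rho^*$ and polynomially below $d$.

Several questions remain. OPTELIM is defined through optimal subprocedures and assumes Gaussian noise of known variance, and we do not know an efficient algorithm with the same guarantee. Its logarithmic factors are larger than those of earlier algorithms, which remain preferable when $\kappa^2\rho^*\ge d$. Finally, our formula determines the static complexity up to logarithms and a constant rescaling of the gaps, but it determines $Q^*$ only up to the factor in Theorem 19(ii).

## References

Allen-Zhu, Z., Li, Y., Singh, A., and Wang, Y. Near-optimal discrete optimization for experimental design: A regret minimization approach. *Mathematical Programming*, 2021.

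Bar-Yossef, Z., Jayram, T. S., Kumar, R., and Sivakumar, D. An information statistics approach to data stream and communication complexity. *Journal of Computer and System Sciences*, 2004.

Braverman, M., Garg, A., Ma, T., Nguyen, H. L., and Woodruff, D. P. Communication lower bounds for statistical estimation problems via a distributed data processing inequality. In *STOC*, 2016.

Camilleri, R., Katz-Samuels, J., and Jamieson, K. High-dimensional experimental design and kernel bandits. In *ICML*, 2021.

Chen, L., Gupta, A., Li, J., Qiao, M., and Wang, R. Nearly optimal sampling algorithms for combinatorial pure exploration. In *COLT*, 2017.

Davidson, K. R. and Szarek, S. J. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, 2001.

Degenne, R., Ménard, P., Shang, X., and Valko, M. Gamification of pure exploration for linear bandits. In *ICML*, 2020.

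Donoho, D. L. Statistical estimation and optimal recovery. *Annals of Statistics*, 1994.

Dudík, M., Langford, J., and Li, L. Doubly robust policy evaluation and learning. In *ICML*, 2011.

Fiez, T., Jain, L., Jamieson, K., and Ratliff, L. Sequential experimental design for transductive linear bandits. In *NeurIPS*, 2019.

Hazan, E. and Karnin, Z. Volumetric spanners: An efficient exploration basis for learning. *Journal of Machine Learning Research*, 2016.

Heinrich, S. Randomized complexity of mean computation and the adaption problem. *Journal of Complexity*, 2024.

Hinrichs, A. Optimal importance sampling for the approximation of integrals. *Journal of Complexity*, 2010.

Jedra, Y. and Proutiere, A. Optimal best-arm identification in linear bandits. In *NeurIPS*, 2020.

Karnin, Z. Verification based solution for structured MAB problems. In *NIPS*, 2016.

Katz-Samuels, J., Jain, L., Karnin, Z., and Jamieson, K. An empirical process approach to the union bound: Practical algorithms for combinatorial and linear bandits. In *NeurIPS*, 2020.

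Kiefer, J. and Wolfowitz, J. The equivalence of two extremum problems. *Canadian Journal of Mathematics*, 1960.

Maiti, A., Xu, Y., and Jamieson, K. On the power of adaptivity for $\varepsilon$-best arm identification in linear bandits. arXiv:2605.15663, 2026.

Soare, M., Lazaric, A., and Munos, R. Best-arm identification in linear bandits. In *NIPS*, 2014.

Spielman, D. A. and Teng, S.-H. Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time. *Journal of the ACM*, 2004.

Tao, C., Blanco, S. A., and Zhou, Y. Best arm identification in linear bandits with linear dimension dependency. In *ICML*, 2018.

Traub, J. F., Wasilkowski, G. W., and Woźniakowski, H. *Information-Based Complexity*. Academic Press, 1988.

## A. Proof of Theorem 17(ii)

Let $p=\lfloor d/2\rfloor$ and $64\ln N\le k\le d/2$. Let $\Pi$ project onto the last $k$ coordinates, and draw independent $h_i\sim N(0,\Pi/k)$. The *hard arm set* consists of
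$$x_i=\tfrac15\big(h_i+\mathbf 1\{i\le p\}\,e_i\big)+\sigma g_i,\qquad i=1,\dots,N.$$
Put $\eta=3\sigma\sqrt{(\ln N)/d}$, which is at most $1/40$ under the hypotheses of Theorem 17.

**Lemma 21.** *With probability $1-C/N$ the following hold.*

*(a) All $h_i$ and $g_i$ have norm at most $2$, and all entries of every $\sigma g_i$ have absolute value at most $\eta$.*

*(b) For every $\tau$, every design $D$ with $|D|\le k/(64\ln N)$, and every $j\le p$ with $x_j\notin D$,*
$$\mathcal I(e_j,\tau^2\Pi,D)\le\frac{100\,|D|\,\eta^2}{\tau^2+\kappa^2}.$$

*Proof.* Part (a) follows from Gaussian tail bounds and a union bound.

For (b), let $q_0=\lfloor k/(64\ln N)\rfloor$. The vectors $\Pi x_i$ have independent centered Gaussian entries with a common variance of at least $1/(25k)$. Apply Proposition 5 with $t=\sqrt k/4$ and a union bound over at most $N^{q_0}$ subsets. With probability $1-2/N$, any $q_0$ of these vectors form a matrix with least singular value at least $1/10$.

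Now write
$$\mathcal I(e_j,\tau^2\Pi,D)=\max_{a\ne0}\frac{(a^{\mathrm T}X_De_j)^2}{\tau^2\|\Pi X_D^{\mathrm T}a\|_2^2+\kappa^2\|a\|_2^2}.$$
Let $a'$ be obtained from $a$ by adding up the coefficients of repeated arms. The numerator is at most $|D|\eta^2\min\{\|a\|_2^2,\|a'\|_2^2\}$. The denominator is at least $\tau^2\|a'\|_2^2/100+\kappa^2\|a\|_2^2$. □

For a small constant $c_1$, choose
$$q=\left\lfloor\frac{c_1}{\ln^2N}\min\Big\{d,\ \frac{L\sqrt d}{\sigma\Delta}+\frac{\kappa^2d}{\sigma^2\Delta^2}\Big\}\right\rfloor,\qquad k=\lceil64\max\{q,1\}\ln N\rceil.$$
By averaging, we can fix the $h_i$ so that Lemma 21 holds with probability $1-C/N$ over the $g_i$. The base vectors then have norm at most $\sqrt5/5<1/2$.

Take $\theta=10\Delta e_1$. The best arm is $x_1$, and all other arms have gaps in $[1.5\Delta,2.5\Delta]$. For $2\le j\le p$, the vector $v_j=40\Delta e_j$ satisfies $(x_j-x_1)^{\mathrm T}v_j\ge6\Delta$ and is therefore a peak. Consider a test with $n=Q^*(\theta)$ pulls.

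First use the mask $0$. Every $n$-pull design has $\sum_j\mathcal I(v_j,0,D)\le1600n\Delta^2/\kappa^2$. By Lemma 16 each term has expectation at least $1/18$, so $n\ge c\kappa^2d/\Delta^2$.

Next suppose $n\le q$, and use the mask $\tau^2\Pi$ with
$$\tau^2=\min\Big\{\frac{L^2}{400k},\ \frac{\Delta^2}{200\ln(eN)}\Big\}.$$
If $x_j\notin D$, Lemma 21(b) gives
$$\mathcal I(v_j,\tau^2\Pi,D)\le C\ln^2N\cdot\min\Big\{\frac{q\sigma^2\Delta^2}{d\kappa^2},\ \frac{q^2\sigma^2\Delta^2}{dL^2}+\frac qd\Big\}\le\frac19$$
for small enough $c_1$. By Lemma 16, each of $x_2,\dots,x_p$ is pulled with probability at least $1/2$. Then $n\ge(p-1)/2>q$, a contradiction.

So $n\ge q+1$, and the two bounds together give $n\ge cF(\Delta)/\ln^2N$. □

## B. Proof of Theorem 19

**The upper bound in (i).** By Theorem 18 and Proposition 3, $C\ell\,n^*(1/8)$ static pulls estimate all $y^{\mathrm T}\phi$ to within $1/4$ with probability $0.9$. Accept if all estimates are at most $-1/4$. This is a verifier, because $y^{\mathrm T}\phi\le-1/2$ for all $y$ on $\mathcal N(\theta)$, while some $y^{\mathrm T}\phi$ is positive if $x^*$ is suboptimal.

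**Variance reduction.** For $\Sigma\in\mathcal P$ and $y\in\mathcal Y$ with $\|y\|_\Sigma>0$, let $u=\Sigma y/\|y\|_\Sigma$. Then $\|u\|_2\le L$, $y^{\mathrm T}u=\|y\|_\Sigma\le e^\ell$, and
$$y^{\mathrm T}(\Sigma|D)y=\big(1-\mathcal I(u,\Sigma,D)\big)\,y^{\mathrm T}\Sigma y.\tag{8}$$
For $0<t\le1\le a$ we have $W_D(t^2\Sigma/a)\succeq(t^2/a)W_D(\Sigma)$. Hence, for every $v$,
$$\mathcal I(tv,t^2\Sigma/a,D)\le a\,\mathcal I(v,\Sigma,D).\tag{9}$$

**Lemma 22.** *Given an $n$-pull test and $\Sigma\in\mathcal P$, there is a random design $D$ with $O(n\ell^3)$ pulls and $\mathrm E\max_yy^{\mathrm T}(\Sigma|D)y\le257$. If the test is static, the law of $D$ does not depend on $\Sigma$.*

*Proof.* Suppose $\|y\|_\Sigma\le s$ for all $y$, where $s\ge16$, and let $t=4/s$. Then $t^2\Sigma/(800\ell)$ is a mask, and $tu$ is a peak whenever $\|y\|_\Sigma>s/2$. Draw the design of the test under this mask and replace $\Sigma$ by the posterior covariance.

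By Lemma 16, (8) and (9), this step multiplies the expectation of $\|y\|_\Sigma^2\mathbf 1\{\|y\|_\Sigma>s/2\}$ by at most $1-c/\ell$, for each $y$. After $C\ell^2$ steps, all $y$ have $\|y\|_\Sigma\le s/2$, except with probability $e^{-4\ell}$.

Start from $s=e^\ell$ and repeat until $s<16$, which takes at most $2\ell$ stages. After a failed stage, use the mask $0$ for the remaining steps. The expected maximum variance at the end is at most $256+2\ell e^{-4\ell}e^{2\ell}\le257$. For a static test, all steps draw independently from the same law. □

Lemma 22 for a static test shows that $G_{n'}\le257<17^2$ for some $n'=O(Q^{\rm st}(\theta)\ell^3)$. This completes (i).

For (ii), take a test with $n=Q^*(\theta)$ pulls. Call a pair $(y,\Sigma)$ *active* if $\|y\|_\Sigma>8$, in which case $u/4$ is a peak. We append pulls to a design and keep replacing each $\Sigma$ by its posterior covariance. It suffices, for any given $\nu$, to reduce the active mass to $e^{-2\ell}$, since the average variance is then at most $65$.

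**The factor $Q^*$.** We halve the active mass with $O(n^2\ell^3)$ pulls. Condition $\nu$ on the currently active pairs, and let $\bar\Sigma=\mathrm E_\nu\Sigma$. By Lemma 22, some design of size $O(n\ell^3)$ brings all variances $y^{\mathrm T}\bar\Sigma y$ down to $257$. By (7), $\mathrm E_\nu[\Sigma|D]\preceq\bar\Sigma|D$. So from now on, the current average $\bar\Sigma$ divided by $14400\ell$ is a mask.

Suppose the active mass is still at least $1/2$, and draw the design $D$ of the test under this mask. By Lemma 16 and (9), each active pair has $\mathcal I(u,\bar\Sigma,D)\ge c/\ell$ with probability at least $1/2$. Let
$$\beta=\operatorname{tr}\big(W_D(\bar\Sigma)^{-1}W_D(\Sigma)\big).$$
Then $W_D(\Sigma)\preceq\beta\,W_D(\bar\Sigma)$. Also $\mathrm E_\nu\beta\le n$ for every $D$, so $\beta>8n$ has probability at most $1/8$. Thus, with probability at least $1/8$ over $D$ and the pair, the pair is active and $\mathcal I(u,\Sigma,D)\ge c/(n\ell)$.

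By (8), some $D$ decreases $\mathrm E_\nu\ln\max\{y^{\mathrm T}\Sigma y,1\}$ by at least $c/(n\ell)$. This quantity lies in $[0,2\ell]$, so the active mass falls below $1/2$ within $O(n\ell^2)$ steps. Repeating $O(\ell)$ times gives $n^*(17)=O(n^2\ell^4)$.

**The factor $1+L/\kappa$.** Pad the test to exactly $n$ pulls, and let $\lambda$ be the law of a uniformly random entry of its design under the mask $0$. For an active pair, put $f(x)=\min\{1,(x^{\mathrm T}u)^2/\kappa^2\}$. Lemma 16 gives $\mathrm E_\lambda f\ge1/(18n)$.

Consider the nonincreasing potential
$$\Psi=\ln\max\{y^{\mathrm T}\Sigma y,1\}+\operatorname{tr}\Sigma/L^2\in[0,2\ell+1].$$
Pull $x\sim\lambda$ and let $a=x^{\mathrm T}\Sigma x$. By (8), the first term decreases by at least $(x^{\mathrm T}u)^2/(\kappa^2+a)$. The trace decreases by $\|\Sigma x\|_2^2/(\kappa^2+a)\ge a^2/(\kappa^2+a)$. Use the first estimate if $a\le\kappa L$ and the second otherwise. In both cases $\Psi$ decreases by at least $f(x)/(1+L/\kappa)$.

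From any start, a pair therefore becomes inactive after $O(n\ell(1+L/\kappa))$ pulls in expectation. Markov's inequality and $O(\ell)$ repetitions give $n^*(17)=O(n\ell^2(1+L/\kappa))$. □

## C. Proof of Theorem 20

Take the hard arm set of Appendix A in dimension $b$, with $\Theta(b)$ arms, $k=\lfloor b/2\rfloor$ and $\sigma=b^{-1/2}$. Its arms of index greater than $p=\lfloor b/2\rfloor$ are independent with law $N(0,\Lambda)$, where
$$\Lambda=\frac{\Pi}{25k}+\frac I{b^2},\qquad\frac I{b^2}\preceq\Lambda\preceq\frac Ib.$$
Let $\lambda$ be uniform on these arms. Fix a realization that satisfies Lemma 21, Proposition 6 for these arms, and $M(\lambda)\preceq4\Lambda$ (Proposition 5). The full arm set consists of $e_0$ and $J$ mutually orthogonal copies of this block. Every arm other than $e_0$ has gap $\Delta$.

**The adaptive verifier.** Let $\phi\in\Theta$ have block components $\phi_j$, and put $V_j=\|\phi_j\|_\Lambda^2$. Then $\sum_jV_j\le L^2/b$.

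In each block, make $C\ln N$ pulls from $\lambda$, and let $\widehat V_j$ be the mean squared reward. By Proposition 6 and the symmetry of the noise, each squared reward is at least $V_j/16$ with probability at least $1/4$. So with probability $0.99$ we have $\widehat V_j\ge V_j/128$ for all $j$. Also $\mathrm E\widehat V_j\le4V_j+\kappa^2$.

Proposition 6 and Lemma 11 give weights $|w(x,z)|\le8b$ satisfying (6) within a block. For $z\sim\lambda$ with reward $r$, the product $w(x,z)r$ has mean $x^{\mathrm T}\phi$ and variance at most $64b^2(4V_j+\kappa^2)$. By Proposition 3,
$$C\ln N\,\big\lceil b^2(\widehat V_j+\kappa^2)/\Delta^2\big\rceil$$
further pulls in each block $j$ estimate all means to within $\Delta/10$ with probability $0.99$. The arm $e_0$ needs $O(1)$ pulls for the same accuracy and confidence.

Accept if the estimate for $e_0$ exceeds all others by $\Delta/4$. The expected number of pulls is
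$$O\Big(\ln N\Big(J+\frac{bL^2}{\Delta^2}+\frac{Jb^2\kappa^2}{\Delta^2}\Big)\Big)=O(J\ln N).$$
Rejecting once $100$ times this number is reached gives a verifier.

**Static verifiers.** Let $q=c_2b/\ln^2N$ for a small constant $c_2$, and suppose a static test makes at most $Jq/4$ pulls. Some block receives at most $q/4$ pulls in expectation, and hence at most $q$ with probability at least $3/4$.

In that block, use the mask $\tau^2\Pi$ with $\tau^2=\Delta^2/(200b\ln(eN))$ and the peaks $20\Delta e_i$ for $i\le p$. Pulls outside the block do not affect $\mathcal I$. If the block receives at most $q$ pulls and $x_i$ is not among them, Lemma 21(b) gives $\mathcal I\le Cq\ln^2N/b\le1/9$.

By Lemma 16, each $x_i$ with $i\le p$ is then pulled with probability at least $1/4$. The block receives at least $p/4>q/4$ pulls in expectation, a contradiction. □
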